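\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal inference for the absorption features\\ of an arbitrary system from one trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system driven by independent inputs of unknown law may be absorbed or may escape forever. We show that, whatever the dynamics, the first $n$ inputs of one trajectory suffice to estimate the absorption probability, the distribution of the hitting time $\tau$, and the law of the absorbed path over any Vapnik--Chervonenkis class. The estimator replays the observed inputs in random order. We bound its error, for every $n$, by an explicit functional of the law of $\tau$. For each such law under which absorption is uncertain, the bound is the best possible up to constants. In particular, the rate $n^{-1/2}$ is then available for all dynamics exactly when $\E[\tau;\tau<\infty]<\infty$. Under this condition alone we prove a Donsker theorem and the validity of resampling bands, which persist when the trajectory is observed only because it has survived. As an application, we obtain semi-parametrically efficient estimators for the growth-fragmentation model of Aza\"\i s and Genadot.
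\end{abstract}

\section{Introduction}

This paper is about estimating the probability and the time of absorption of a process of which a single trajectory is seen. Such a trajectory contains at most one absorption, and often none. \citet{AG} posed the problem for the growth-fragmentation process of \citet{KP}, which describes the capital of a household exposed to a poverty trap. They observed that the trajectory reveals a sample of independent inputs, namely the waiting times and the loss fractions. By inserting estimates of the input law in a Fredholm equation, they obtained consistent estimators of the absorption probability $p$ and of the law $(t_m)_{m\ge1}$ of the hitting time $\tau$. Their Remark 2.3 proposes the same approach for other absorbed processes, and warns that the transfer of asymptotic properties from the inputs to the absorption features depends strongly on the motion.

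We prove a transfer theorem that does not depend on the motion at all. Let $\tau$ be \emph{any} stopping time of an i.i.d.\ sequence, possibly infinite. Let $F(m)=\prob(\tau\le m)$, and let $\widehat F_n(m)$ be the proportion of the orderings of the first $n$ inputs that lead to absorption by step $m$. A special case of our main result is the following inequality of Dvoretzky--Kiefer--Wolfowitz type, in which $C$ is a universal constant:
\begin{equation}\label{eq:dkw}
\E\sup_{m\ge1}\big|\widehat F_n(m)-F(m)\big|\le C\sqrt{\frac{L}{n}},\qquad L=\E[\tau;\tau<\infty].
\end{equation}
Paths that escape use infinitely many inputs, yet they contribute nothing to $L$. The full result, Theorem \ref{th:vc}, covers any Vapnik--Chervonenkis (VC) class of absorbed paths, has exponential tails and allows $L=\infty$. Theorem \ref{th:lower} shows that it is optimal in the sample size, the VC dimension and the confidence level, for every law of $\tau$ with $0<p<1$. When $L<\infty$, Theorem \ref{th:clt} gives a Gaussian limit and efficiency. No such theory exists for the plug-in estimator, which can be inconsistent even when the inputs are coin tosses (Remark \ref{rem:plugin}).

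The idea of reusing the sample in all orders is due to \citet{Frees86}, who proved almost sure consistency for the ruin probability of a random walk by a reverse martingale argument. It was recently used for the run length of change detectors by \citet{SR}. The central limit theorems that we know for ruin probabilities rest on the structure of the model: the Pollaczek--Khinchine formula in \citet{Hipp} and \citet{CV}, and random walk fluctuation theory in \citet{Pitts}. Our estimator is a $U$-statistic of infinite order. Limit theorems for such statistics, under conditions on the sequence of kernels, are given by \citet{Frees89} and \citet{HN}, and Bernstein inequalities for $U$-statistics by \citet{Arcones} and \citet{Maurer}. We know of no earlier sharp risk bound or Donsker theorem for an arbitrary stopping time that is infinite with positive probability.

The difficulty is to reach a long horizon $K$ at a small cost. Restarting the system on disjoint blocks of $K$ inputs, or applying the inequality of \citet{H63}, gives a stochastic error $\sqrt{K/n}$. With the bias $L/K$, this leads to the rate $n^{-1/3}$. Treating dyadic ranges of $\tau$ separately does better, but still loses a factor $\sqrt{\log n}$ and gives no limit theorem under $L<\infty$. We show that $\sqrt{K/n}$ can be replaced by $K/n$. There are three steps. The queueing inequality of \citet{Kingman} bounds the sensitivity of any absorption probability to the input law. An entropic de Finetti argument converts this bound into concentration. Finally, we use a chaining in which the horizon is halved at each level. The sources of these tools are given where they are used.

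Section \ref{sec:form} describes the systems and the estimator, and Section \ref{sec:main} states the results. Section \ref{sec:gf} returns to the growth-fragmentation model. The lemmas and proofs are in Appendices \ref{app:lem}, \ref{app:proofs} and \ref{app:gf}.

\section{Problem formulation}\label{sec:form}

\subsection{Absorbed systems}

The inputs $\xi_1,\xi_2,\dots$ are the coordinates of $E^{\mathbb N}$, where $E$ is a standard Borel space. They are independent with common law $P$. A \emph{mechanism} is a stopping time $\tau$ of the coordinate filtration, with values in $\{1,2,\dots,\infty\}$. The typical example is the hitting time of a set $\Gamma$ by a recursion $Z_k=\varphi(Z_{k-1},\xi_k)$ with a given starting point. Nothing but measurability is asked of $\varphi$ and $\Gamma$.

Let $W$ be the set of \emph{absorbed words}, that is, of finite sequences $w=(e_1,\dots,e_k)$ on which $\tau=k$. We write $|w|=k$. A sequence has at most one prefix in $W$. For measurable $A\subset W$, put
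\[
\mu(A)=\prob\big(\tau<\infty,\ (\xi_1,\dots,\xi_\tau)\in A\big),\qquad \Lambda(A)=\int_A|w|\,\mu(dw).
\]
We write $\mu_P$ and $\Lambda_P$ when the input law varies, and $\mu f$ and $\Lambda f$ for integrals. The measure $\mu$ contains all the absorption features:
\[
p=\mu(W),\qquad t_m=\mu(|w|=m),\qquad L=\Lambda(W)=\sum_m m\,t_m .
\]
For real $K>0$, the sets $A^{\le K}$ and $A^{>K}$ consist of the words of $A$ with $|w|\le K$ and $|w|>K$ respectively.

\subsection{Statistical framework}

The mechanism is known, $P$ is unknown, and $\xi_1,\dots,\xi_n$ are observed. The \emph{replay estimator} and its truncated version are
\begin{equation}\label{eq:est}
\hm_n(A)=\frac1{n!}\,\#\big\{\sigma\in\mathfrak S_n:\ (\xi_{\sigma(1)},\dots,\xi_{\sigma(n)})\text{ has a prefix in }A\big\},\qquad \hm_{n,K}(A)=\hm_n(A^{\le K}).
\end{equation}
The estimators $\widehat p_n$, $\widehat p_{n,K}$, $\widehat t_{m,n}$, $\widehat F_n$ and $\widehat F_{n,K}$ are defined from these measures as $p$, $t_m$ and $F$ are from $\mu$.

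Throughout, $\A$ is a countable class of measurable subsets of $W$ with VC dimension at most $v$, where $v\ge1$, and $\|\nu\|_\A=\sup_{A\in\A}|\nu(A)|$. The sets $W^{\le m}$ together with $W$ form a class with $v=1$, which covers $F$ and $p$. The joint distribution function of $d$ real functionals of the absorbed path, such as the calendar time of absorption and the undershoot, corresponds to $v=d$. In practice one runs the system on $B$ random orderings. Given the data, these runs are independent, so the added error is $O(\sqrt{v/B})$.

Our bounds involve the law of $\tau$ through
\[
b(K)=\E\big[\min(\tau/K,1);\,\tau<\infty\big],\qquad \e(s)=\inf_{K>0}\Big\{\frac Ks+b(K)\Big\}.
\]
Since $b(K)\to0$, we always have $\e(s)\to0$ as $s\to\infty$. Moreover,
\begin{equation}\label{eq:eps}
\e(s)\le2\sqrt{L/s},\qquad \e(s/a)\le a\,\e(s)\quad(a\ge1).
\end{equation}
If $\E[\tau^\beta;\tau<\infty]<\infty$ for some $0<\beta\le1$, then $\e(s)=O(s^{-\beta/(1+\beta)})$. If $L=\infty$, then $\sqrt s\,\e(s)\to\infty$, because $K/s+b(K)\ge2\sqrt{Kb(K)/s}$, $Kb(K)\uparrow L$, and $b$ is positive and nonincreasing.

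\begin{remark}\label{rem:plugin}
Sampling without replacement is essential. Let the inputs be fair signs and let $\tau=\min\{k:|\xi_1+\dots+\xi_k|\ge ak^{2/3}\}$, a test of power one in the sense of \citet{Robbins}. Then $t_k\le2\exp(-a^2k^{1/3}/2)$, so $L<\infty$, and $p<1$ for large $a$. Under any biased coin, absorption is certain. Hence the estimator of $p$ obtained by plugging in the empirical law equals $1$ with probability tending to one.
\end{remark}

\subsection{Some applications}

\subsubsection{Ruin}
In the renewal risk model, $\xi_i$ is a claim minus the premium earned since the previous claim, and $\tau=\min\{k:\xi_1+\dots+\xi_k>u\}$ with $u\ge0$. We recall a theorem of \citet{BK}: for a random walk $(\Sigma_i)$ whose increments have mean $\gamma$ and finite variance, and for any $\delta>0$,
\begin{equation}\label{eq:BK}
\sum_{k\ge1}\prob\Big(\sup_{i\ge k}|\Sigma_i/i-\gamma|>\delta\Big)<\infty .
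\end{equation}
Suppose that $\E\xi_1<0$ and $\E(\xi_1^+)^2<\infty$. Applying \eqref{eq:BK} to the increments $\max(\xi_i,-a)$, with $a$ large, shows that $L<\infty$. Our results then give the rate and the Gaussian limit of the sample reuse method, jointly for the probability, the time and the severity of ruin.

\subsubsection{Extinction and switching}
For a Galton--Watson process explored one individual at a time, the inputs are the family sizes and $\tau$ is the total progeny. Here $L<\infty$ in every noncritical case. For known flows switched by an observed finite irreducible Markov chain with unknown constant rates, one takes as inputs the cycles of the chain between returns to its initial state. The flows may be nonlinear and of any dimension.

\section{Main results}\label{sec:main}

In this section and in Appendix \ref{app:proofs}, $c$ and $C$ denote positive universal constants. They depend neither on the mechanism nor on $P$.

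\subsection{Absorption probability}

\begin{theorem}\label{th:one}
Let $K>0$ and $z\ge1$, and let $f:W\to[0,1]$ be measurable and vanish on $W^{>K}$. Each of the two inequalities
\[
\pm(\hm_nf-\mu f)\le\frac{\Lambda f}{K}+\frac{22Kz}{n}
\]
holds with probability at least $1-e^{-z}$. In particular, $|\widehat p_{n,K}-p|\le b(K)+22Kz/n$ with probability at least $1-2e^{-z}$.
\end{theorem}

A suitable choice of $f$ removes the unknown term $\Lambda f/K$. This gives a confidence bound that is valid for every mechanism and every input law.

\begin{corollary}\label{cor:lcb}
For $K>0$ and $z\ge1$, let $\underline p=\sum_{m\le K}(1-m/K)\,\widehat t_{m,n}-22Kz/n$. Then
\[
\prob(\underline p\le p)\ge1-e^{-z},\qquad \prob\big(\underline p\ge p-2b(K)-44Kz/n\big)\ge1-e^{-z}.
\]
\end{corollary}

\begin{proof}
Take $f(w)=(1-|w|/K)^+$. Then $\mu f+\Lambda f/K=\int(1-|w|^2/K^2)^+d\mu\le p$, while $\mu f-\Lambda f/K=\mu(f^2)\ge p-2b(K)$.
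\end{proof}

\subsection{Distribution of the hitting time and of the absorbed path}

The next theorem is the central result. Together with \eqref{eq:eps}, it contains \eqref{eq:dkw}.

\begin{theorem}\label{th:vc}
For every mechanism and every input law, the following statements hold.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $K>0$ and $z\ge0$, with probability at least $1-e^{-z}$,
\[
\|\hm_{n,K}-\mu\|_\A\le C\Big(\frac{K(v+z)}{n}+b(K)\Big).
\]
\item[(ii)] The untruncated estimator satisfies $\E\|\hm_n-\mu\|_\A\le C\,\e(n/v)$.
\item[(iii)] With probability at least $1-e^{-z}$, $\ \sup_{A\in\A}\big(\mu(A)-\hm_n(A)\big)\le C\,\e\big(n/(v+z)\big)$.
\item[(iv)] Almost surely, $\|\hm_n-\mu\|_\A\to0$ and $\sum_m|\widehat t_{m,n}-t_m|\to0$.
\end{enumerate}
\end{theorem}

When $L<\infty$, the best $K$ in (i) gives the error $C\sqrt{L(v+z)/n}$. This is the classical VC bound for $n/L$ independent trajectories, each followed forever. The estimator in (ii) has no tuning parameter and adapts to the unknown law of $\tau$.

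One can also treat many mechanisms at once, for instance all starting points, at the cost of a logarithm.

\begin{proposition}\label{prop:fam}
Let $n\ge2$ and $K\ge1$. Let $(\tau^\alpha)$ be a countable family of mechanisms such that the events $\{\tau^\alpha\le K\}$ form a class of VC dimension at most $v$. For $z\ge0$, with probability at least $1-e^{-z}$,
\[
\sup_\alpha|\widehat p^{\,\alpha}_{n,K}-p^\alpha|\le C\Big(\frac{K(v\log n+z)}n+\sup_\alpha b^\alpha(K)\Big).
\]
\end{proposition}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
For each $v\ge1$ there are a mechanism and a class $\A$ of VC dimension at most $v$ with the following properties. Let $(t_m)$ be any nonnegative sequence with sum $p\in(0,1)$, let $\e$ be the associated function, and let $n\ge1$ and $z\ge1$.
\begin{enumerate}
\item[(i)] There are two input laws, one with $\prob(\tau=m)=t_m$ and one with $\prob(\tau=m)\le t_m/(1-p)$ for all $m$, such that every estimator of the absorption probability errs, under one of them, by at least $\frac14(1-p)^{3/2}\e(n/z)$ with probability at least $e^{-z}/4$.
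\item[(ii)] There are finitely many input laws, all with $\prob(\tau=m)=t_m$ for all $m$, such that every estimator $\check\mu$ has $\E\|\check\mu-\mu\|_\A\ge c\sqrt{1-p}\;\e(n/v)$ under one of them.
\end{enumerate}
\end{theorem}

Thus $\e(n/(v+z))$ is the optimal error in terms of the law of $\tau$, up to a factor depending only on $p$. In particular, when $0<p<1$, the rate $n^{-1/2}$ can be guaranteed for all mechanisms if and only if $L<\infty$. A particular mechanism may allow a faster rate than $\e$. When $p=1$ the upper bounds remain true, but we do not claim that they are optimal.

\subsection{Gaussian limit and efficiency}

For $A\subset W^{\le K}$, define
\begin{equation}\label{eq:psi}
\psi_A(e)=\sum_{i\le K}\Big(\prob\big(\tau<\infty,\ (\xi_1,\dots,\xi_\tau)\in A\,\big|\,\xi_i=e\big)-\mu(A)\Big).
\end{equation}
This function is centred, is additive in $A$, and does not depend on the choice of $K$.

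\begin{theorem}\label{th:clt}
Assume that $L<\infty$. For every measurable $A\subset W$, the functions $\psi_{A^{\le M}}$ converge in $L^2(P)$ as $M\to\infty$ to a function $\psi_A$ with $\int\psi_A^2\,dP\le2\Lambda(A)$, and
\begin{equation}\label{eq:lin}
\E\Big|\sqrt n\,(\hm_n-\mu)(A)-\frac1{\sqrt n}\sum_{i=1}^n\psi_A(\xi_i)\Big|\longrightarrow0.
\end{equation}
\begin{enumerate}
\item[(i)] The process $\sqrt n(\hm_n-\mu)$ converges weakly in $\ell^\infty(\A)$ to a tight centred Gaussian process $\mathbb G$ with covariance $\int\psi_A\psi_B\,dP$.
\item[(ii)] Let $\hm_I$ be the replay estimator computed from a uniformly chosen subset $I$ of $\lfloor n/2\rfloor$ observations. The conditional law of $\sqrt n\|\hm_I-\hm_n\|_\A$ given the data converges weakly, in probability, to the law of $\|\mathbb G\|_\A$.
\item[(iii)] Let $P_n$ be input laws such that $\sqrt n(\sqrt{dP_n}-\sqrt{dP})\to\frac12h\sqrt{dP}$ in quadratic mean and
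\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\limsup_{n\to\infty}\Lambda_{P_n}(W^{>M})=0 .
\end{equation}
Then $\sqrt n(\mu_{P_n}-\mu_P)(A)\to\int\psi_Ah\,dP$, uniformly in $A$.
\end{enumerate}
\end{theorem}

Part (ii) provides asymptotic confidence bands without computing $\psi_A$. Consider now a model whose tangent space, generated by paths satisfying \eqref{eq:ui}, consists of all centred functions of $L^2(P)$. Part (iii) says that $\psi_A$ is the efficient influence function. By \eqref{eq:lin} and (i), $\hm_n$ is then regular along these paths and attains the bound of the convolution theorem \citep[Section 3.11]{VW}. Remark \ref{rem:plugin} shows that \eqref{eq:ui} cannot be dropped from (iii).

\subsection{Trajectories selected by survival}

Records often stop at absorption. A record of length $n$ is then conditioned on $\{\tau>n\}$, and its inputs are no longer independent.

\begin{theorem}\label{th:surv}
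Assume that $h_n=-\log\prob(\tau>n)$ is finite for all $n$. Then
\[
\E\big[\|\hm_n-\mu\|_\A\,\big|\,\tau>n\big]\le
\begin{cases}C\,\e(n/v)/(1-p)&\text{if }p<1,\\[1mm] C\,\e\big(n/(v+h_n)\big)&\text{if }p=1.\end{cases}
\]
In particular, $\hm_n$ is consistent given survival whenever $h_n=o(n)$. If $p<1$ and $L<\infty$, parts (i) and (ii) of Theorem \ref{th:clt} hold given $\{\tau>n\}$, with the same limit.
\end{theorem}

The condition $h_n=o(n)$ cannot be removed. If $\tau$ is the first success in a sequence of coin tosses, a surviving record consists of failures whatever the bias of the coin.

\section{Illustration: the growth-fragmentation model}\label{sec:gf}

In the model of \citet{AG}, the inputs are $\xi_k=(S_k,Y_k)$. The waiting time $S_k$ is exponential with rate $\lambda$, and the remaining fraction $Y_k$ is independent of it with law $G$ on $(0,1)$. The growth rate $r>0$ is known. Starting from $Z_0=x>1$, the post-jump locations satisfy
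\[
Z_k=Y_k\big(1+(Z_{k-1}-1)e^{rS_k}\big)
\]
up to the first time $\tau=\tau^x$ at which $Z_k\le1$. We do not assume that $G$ has a density. Put $\gamma=r/\lambda+\int\log y\,G(dy)\in[-\infty,\infty)$.

To use the semi-parametric structure, let $T_n=S_1+\dots+S_n$ and
\[
\widetilde\mu_n=\E[\hm_n\mid T_n,Y_1,\dots,Y_n].
\]
This estimator is computed by shuffling the $Y_i$ and redrawing the first $n-1$ jump times uniformly on $[0,T_n]$. By Jensen's inequality, it satisfies Theorem \ref{th:vc}(ii) for all $(\lambda,G)$.

\begin{theorem}\label{th:gf}
Assume that $\gamma<0$, or that $\gamma>0$ and $\int\log^2y\,G(dy)<\infty$. Then $L<\infty$ for every $x>1$. The process $\sqrt n(\widetilde\mu_n-\mu)$ converges weakly in $\ell^\infty(\A)$ to a centred Gaussian process with covariance $\int\overline\psi_A\overline\psi_B\,dP$, where
\[
\overline\psi_A(s,y)=\E\psi_A(S_1,y)+\lambda^2\,\mathrm{Cov}\big(\psi_A(S_1,Y_1),S_1\big)\,(s-1/\lambda),
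\]
and $\widetilde\mu_n$ is efficient in the model with $\lambda$ and $G$ unknown. In the case $\gamma>0$, we also have, for $K=\sqrt{n/\log n}$,
\[
\sup_{x>1}\,\sup_{m\ge1}\big|\widehat F^x_{n,K}(m)-F^x(m)\big|=O_\prob\big(\sqrt{\log n/n}\big).
\]
\end{theorem}

The consistency theorems of \citet{AG} assume a bounded density and $\int y^{-1}G(dy)<1+r/\lambda$. The latter condition reads $\E[(Y_1e^{rS_1})^{-1}]<1$. It implies $\gamma>0$ and the logarithmic moment condition, so Theorem \ref{th:gf} covers their whole setting.

\appendix
\section{Some technical lemmas}\label{app:lem}

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and recall that $H^2(P,Q)\le\KL(Q\|P)$.

\begin{lemma}\label{lem:king}
If $A\subset W^{\le K}$, then $\int\psi_A^2\,dP\le2\Lambda(A)$.
\end{lemma}

\begin{proof}
Let $h\in L^2(P)$ be centred, let $\Sigma_k=\sum_{i\le k}h(\xi_i)$, and let $[A]$ be the event that the input sequence has a prefix in $A$. The inequality of \citet{Kingman} states that $\E\sup_{k\ge0}(\Sigma_k-ak)\le\|h\|_2^2/(2a)$ for every $a>0$. Since $\xi_i$ is independent of $[A]\cap\{\tau<i\}$,
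\[
\int\psi_Ah\,dP=\sum_{i\le K}\E\big[h(\xi_i);[A]\big]=\E\big[\Sigma_\tau;[A]\big]\le a\Lambda(A)+\frac{\|h\|_2^2}{2a}.
\]
The infimum over $a$ is $\sqrt{2\Lambda(A)}\,\|h\|_2$. Take $h=\psi_A$.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $f:W\to[0,1]$ be measurable and vanish on $W^{>K}$. For any input laws $P$ and $Q$,
\[
|\mu_Qf-\mu_Pf|\le\frac{\Lambda_Pf}{K}+10KH^2(P,Q).
\]
\end{lemma}

\begin{proof}
By integrating over level sets, we may take $f=\one_A$ with $A\subset W^{\le K}$. Let $g_0,g_1$ be densities of $P,Q$ and write $H=H(P,Q)$. For $\theta\in[0,\pi]$, put $s=\sin^2(\theta/2)$ and let $P_\theta$ have density $g=(1-s)g_0+sg_1$. For $0<\theta<\pi$, the score of this path is $h_\theta=\sqrt{s(1-s)}\,(g_1-g_0)/g$. Since
\[
g-s(1-s)(\sqrt{g_0}+\sqrt{g_1})^2=\big((1-s)\sqrt{g_0}-s\sqrt{g_1}\big)^2\ge0,
\]
we have $\int h_\theta^2\,dP_\theta\le H^2$.

Let $\ell(\theta)=\Lambda_{P_\theta}(A)$. For $B\subset A$, the quantity $\mu_{P_\theta}(B)$ is a polynomial in $s$. Its derivative in $\theta$ is $\int\psi_Bh_\theta\,dP_\theta$, with $\psi_B$ computed under $P_\theta$. Lemma \ref{lem:king} gives
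\begin{equation}\label{eq:der}
|\partial_\theta\,\mu_{P_\theta}(B)|\le H\sqrt{2\ell(\theta)}.
\end{equation}
Now $\ell(\theta)=\sum_{1\le k\le K}\mu_{P_\theta}(A\cap\{|w|\ge k\})$, so $|\ell'|\le KH\sqrt{2\ell}$. Differentiating $\sqrt{2\ell+\delta}$ and letting $\delta\downarrow0$, we get $\sqrt{2\ell(\theta)}\le\sqrt{2\ell(0)}+KH\theta$. We insert this in \eqref{eq:der} and integrate:
\[
|\mu_Q(A)-\mu_P(A)|\le\pi H\sqrt{2\ell(0)}+\tfrac12\pi^2KH^2\le\ell(0)/K+\pi^2KH^2.\qedhere
\]
\end{proof}

The next lemma uses the conditioning argument of \citet{Montanari} and \citet{RT}, which \citet{BGK} applied to finite de Finetti theorems. What matters here is that the error is of order $k/n$, whatever the space $E$.

\begin{lemma}\label{lem:pin}
Let $\mathbb Q$ be an exchangeable law on $E^n$ with $D=\KL(\mathbb Q\|P^{\otimes n})<\infty$, and let $k$ be an integer with $1\le k\le n/2$. There is a random probability measure $Q$ on $E$ such that $\E\,\KL(Q\|P)\le2D/n$, and such that the law of $(\xi_1,\dots,\xi_k)$ under $\mathbb Q$ is within total variation distance $2k\sqrt D/n$ of the mixture $\E\,Q^{\otimes k}$.
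\end{lemma}

\begin{proof}
We work under $\mathbb Q$. For $0\le j<n$, let $Q_j$ be the conditional law of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$, and let $d_j=\E\,\KL(Q_j\|P)$. The chain rule gives $\sum_jd_j=D$. For $m\le j$, exchangeability shows that $Q_m$ is also the conditional law of $\xi_{j+1}$ given $\xi_1,\dots,\xi_m$. Therefore
\[
0\le\E\,\KL(Q_j\|Q_m)=\E\log\frac{dQ_j}{dP}(\xi_{j+1})-\E\log\frac{dQ_m}{dP}(\xi_{j+1})=d_j-d_m .
\]
So $(d_j)$ is nondecreasing, and $d_j\le D/(n-j)\le2D/n$ for $j\le n/2$.

Let $J=\lfloor n/(2k)\rfloor\ge n/(4k)$. By the pigeonhole principle, some $m\in\{0,k,\dots,(J-1)k\}$ satisfies $d_{m+k}-d_m\le8kD/n^2$. Take $Q=Q_m$. By the chain rule, the conditional law of $(\xi_{m+1},\dots,\xi_{m+k})$ given $\xi_1,\dots,\xi_m$ has expected divergence from $Q^{\otimes k}$ equal to
\[
\sum_{j=m}^{m+k-1}(d_j-d_m)\le 8k^2D/n^2 .
\]
Pinsker's and Jensen's inequalities conclude the proof, since this block has the same law as $(\xi_1,\dots,\xi_k)$.
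\end{proof}

We also need the block representation of \citet{H63}. Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ inputs. For an integer $k\le n$, cut the sample into $N=\lfloor n/k\rfloor$ disjoint blocks of length $k$. Let $U_i$ be the prefix of block $i$ that lies in $W$, or a cemetery point if there is none. The $U_i$ are i.i.d., and for $B\subset W^{\le k}$,
\begin{equation}\label{eq:block}
\prob(U_i\in B)=\mu(B),\qquad N\hm_n(B)=\E[N_B\mid\mathcal E_n],\qquad\text{where }N_B=\#\{i:U_i\in B\}.
\end{equation}
The last lemma combines \eqref{eq:block} with offset symmetrization \citep{LRS}.

\begin{lemma}\label{lem:scale}
Let $1\le K\le n/2$ and $R\subset W^{\le K}$. Let $\mathcal B$ be a countable class of measurable subsets of $R$ with VC dimension at most $v$. For $0<s\le1$ and $z\ge0$, with probability at least $1-e^{-z}$, every $B\in\mathcal B$ satisfies
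\[
\hm_n(B)\le2\mu(B)+5s\mu(R)+\frac{5K}n\big(z+v\log(1/s)\big).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:block} with $k=\lfloor K\rfloor$, so that $N\ge n/(2K)$. Let $(U_i')$ be an independent copy of $(U_i)$, with counts $N_B'$, and let $a=\log(3/2)$. By Jensen's inequality,
\begin{equation}\label{eq:mgf}
\E\exp\Big(aN\sup_B(\hm_n-2\mu)(B)\Big)\le\E\sup_Be^{a(N_B-2N'_B)}.
\end{equation}
The right side is unchanged if each pair $(U_i,U'_i)$ is swapped independently with probability $1/2$. Fix the $2N$ points, and let $M$ of them lie in $R$. By Sauer's lemma, $\mathcal B$ has at most $\sum_{i\le v}\binom Mi\le s^{-v}(1+s)^M$ traces on them. For a fixed trace, the average over the swaps is a product of factors equal to $1$, $e^{-a}$ or $(e^a+e^{-2a})/2=35/36$. Hence \eqref{eq:mgf} is at most $s^{-v}\E(1+s)^M\le s^{-v}e^{2Ns\mu(R)}$. Apply Markov's inequality and $2/a<5$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

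\subsection{Proof of Theorem \ref{th:one}}

The statement is trivial unless $1\le K\le n/2$. We condition on the bad event, as in the method of \citet{Marton}. Fix a sign, put $u=\Lambda f/K+22Kz/n$, and suppose that the event $\Omega_0=\{\pm(\hm_nf-\mu f)>u\}$ has probability greater than $e^{-z}$. This event is invariant under permutations of the sample. So $\mathbb Q=P^{\otimes n}(\,\cdot\mid\Omega_0)$ is exchangeable, and $\KL(\mathbb Q\|P^{\otimes n})=-\log\prob(\Omega_0)<z$.

Let $k=\lfloor K\rfloor$. Define $\phi:E^k\to[0,1]$ as the value of $f$ at the absorbed prefix, and as $0$ if there is none. Exchangeability gives $\E_{\mathbb Q}\hm_nf=\E_{\mathbb Q}\phi(\xi_1,\dots,\xi_k)$, while $\int\phi\,dQ^{\otimes k}=\mu_Qf$ for every law $Q$. With the random measure $Q$ of Lemma \ref{lem:pin}, Lemma \ref{lem:hell} yields
\[
u<|\E_{\mathbb Q}\hm_nf-\mu f|\le\E|\mu_Qf-\mu_Pf|+\frac{2K\sqrt z}n\le\frac{\Lambda f}K+\frac{20Kz}n+\frac{2K\sqrt z}n\le u,
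\]
a contradiction. For the last assertion, take $f=\one_{W^{\le K}}$ and note that
\begin{equation}\label{eq:b}
b(K)=\Lambda(W^{\le K})/K+\mu(W^{>K}).
\end{equation}

\subsection{Proof of Theorem \ref{th:vc}}

\emph{(i)} We may again assume $1\le K\le n/2$. Put $\beta=\Lambda(W^{\le K})/K$ and replace each $A\in\A$ by $A^{\le K}$, which does not increase the VC dimension. By \eqref{eq:b}, it suffices to bound $\|\hm_n-\mu\|_\A$ by $C(\beta+K(v+z)/n)$ for the new class. If $\beta=0$ this norm vanishes almost surely, so assume $\beta>0$.

By \citet{Haussler}, a class of VC dimension at most $v$ contains a $\delta$-net of cardinality at most $e(v+1)(2e/\delta)^v$ for the $L^1$ distance of any probability measure. Apply this to the normalized restriction of $\Lambda$ to $W^{\le K}$. For each $j\ge1$ we obtain $\A_j\subset\A$ with $|\A_j|\le e^{Cvj}$, and for each $A$ a set $A_j\in\A_j$ with
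\[
\Lambda(A\triangle A_j)\le4^{-j}K\beta .
\]
This also holds for $j=0$ with $A_0=\emptyset$ and $\A_0=\{\emptyset\}$. Let $K_j=2^{-j}K$ and $R_j=\{w\in W:K_{j+1}<|w|\le K_j\}$. Checking on each $R_j$, one sees that
\begin{equation}\label{eq:chain}
\one_A=\sum_{j\ge1}(\one_{A_j}-\one_{A_{j-1}})\one_{W^{\le K_j}}+\sum_{j\ge0}(\one_A-\one_{A_j})\one_{R_j}.
\end{equation}
Only indices with $K_j\ge1$ contribute. Put $z_j=C_0(j+1)(v+z)$, with $C_0\ge1$ to be chosen.

The $j$th term of the first sum is the difference of the indicators of two disjoint subsets of $W^{\le K_j}$, of total $\Lambda$-measure at most $5\cdot4^{-j}K\beta$. Apply Theorem \ref{th:one} with horizon $K_j$. Outside an event of probability $4|\A_j||\A_{j-1}|e^{-z_j}$, the integral of this term against $\hm_n-\mu$ is, for all $A$, at most
\[
2^{-j}\big(5\beta+44Kz_j/n\big)
\]
in absolute value.

The integral of the $j$th term of the second sum is at most $\hm_n(B)+\mu(B)$ in absolute value, where $B=(A\triangle A_j)\cap R_j$. Since $|w|>K_{j+1}$ on $R_j$, both $\mu(B)$ and $4^{-j}\mu(R_j)$ are at most $2^{1-j}\beta$. For a fixed value of $A_j$, the sets $B$ form a class of VC dimension at most $v$. Apply Lemma \ref{lem:scale} with horizon $K_j$ and $s=4^{-j}$. Outside an event of probability $|\A_j|e^{-z_j}$, we get, for all $A$,
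\[
\hm_n(B)+\mu(B)\le2^{-j}\big(16\beta+5K(z_j+vj\log4)/n\big).
\]
For a large universal $C_0$, the exceptional probabilities add up to at most $e^{-z}$. Summing the two bounds over $j$ in \eqref{eq:chain} proves (i).

\emph{(ii)} We have $\|\hm_n-\hm_{n,K}\|_\A\le\hm_n(W^{>K})$, whose expectation is at most $\mu(W^{>K})\le b(K)$. Integrate (i) over $z$ and take the infimum over $K$.

\emph{(iii)} Use $\hm_n\ge\hm_{n,K}$ in (i) and optimize $K$.

\emph{(iv)} Apply (iii) with $z=2\log n$ to $\A$ and to the class of complements in $W$. By the Borel--Cantelli lemma, both one-sided suprema have nonpositive upper limit almost surely. Moreover,
\begin{equation}\label{eq:compl}
(\hm_n-\mu)(A)=\widehat p_n-p+(\mu-\hm_n)(W\setminus A).
\end{equation}
Finally, $\widehat p_n=\prob(\tau\le n\mid\mathcal E_n)\le\prob(\tau<\infty\mid\mathcal E_n)$, which tends to $p$ by reverse martingale convergence and the Hewitt--Savage law. This proves the first claim. In particular $\widehat p_n\to p$ and $\widehat t_{m,n}\to t_m$ for each $m$, and Scheff\'e's lemma gives the second claim.

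\subsection{Proof of Proposition \ref{prop:fam}}

Assume $K\le n/2$, put $k=\lfloor K\rfloor$, and regard $B^\alpha=\{\tau^\alpha\le k\}$ as a subset of $E^k$. Haussler's bound gives a $(1/n)$-net of these sets in $L^1(P^{\otimes k})$, of cardinality at most $n^{Cv}$. Let $z'=C(v\log n+z)$ with $C$ large. For each $B^\alpha$ in the net, Theorem \ref{th:one} at level $z'$ gives
\[
|\widehat p^{\,\alpha}_{n,K}-P^{\otimes k}(B^\alpha)|\le b^\alpha(K)+22Kz'/n .
\]
Now consider the constant mechanism $\tau\equiv k$. For it, $W=E^k$, $\mu=P^{\otimes k}$ and $\hm_n(B^\alpha)=\widehat p^{\,\alpha}_{n,K}$. For each net point, apply Lemma \ref{lem:scale} at level $z'$, with $s=1/n$, to its symmetric differences with the sets it approximates. All of them have $(\hm_n+\mu)$-measure at most $CKz'/n$. A union bound over the net and the inequality $0\le p^\alpha-P^{\otimes k}(B^\alpha)\le b^\alpha(K)$ finish the proof.

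\subsection{Proof of Theorem \ref{th:lower}}

An input is a sequence $\xi_i=(\xi_{i,k})_{k\ge1}$ with entries in $\{0,\pm1,\dots,\pm v\}$. Let
\[
\tau=\min\{k:\ \xi_{i,k}\ne0\text{ for some }i\le k\}.
\]
The \emph{cause} of absorption is the first nonzero value among $\xi_{1,\tau},\dots,\xi_{\tau,\tau}$. The class $\A$ consists of the $2^v$ sets $\{\text{cause}\in J\}$, with $J\subset\{1,\dots,v\}$.

We take all entries independent, with $\prob(\xi_{i,k}=0)=e^{-\theta_k/k}$. Then $\prob(\tau>m)=\exp(-\sum_{k\le m}\theta_k)$. The choice $\theta_k=\log\frac{1-F(k-1)}{1-F(k)}$ gives $\tau$ the prescribed law, and $t_k\le\theta_k\le t_k/(1-p)$. Let $u_k=a\min(k/K,1)$, where $0<a\le1$. Since $u_k/k\le a/K$,
\begin{equation}\label{eq:pert}
\sum_kt_ku_k=a\,b(K),\qquad\sum_k\frac{\theta_k}ku_k^2\le\frac{a^2\,b(K)}{(1-p)K}.
\end{equation}
For each $s>0$, continuity gives a $K$ with $b(K)=K/s$, and then $\e(s)\le2b(K)$.

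\emph{(i)} Choose $K$ in this way for $s=n/z$, take $a=\sqrt{1-p}$, and let all nonzero entries equal $1$. Let $P$ correspond to $(\theta_k)$ and $P'$ to $(\theta_k(1-u_k))$. Under $P'$ we have $\prob(\tau=m)\le\theta_m\le t_m/(1-p)$. The absorption probabilities differ by
\[
\Delta=(1-p)\big(e^{\sum_k\theta_ku_k}-1\big)\ge(1-p)^{3/2}\,b(K).
\]
Each entry is the indicator that a Poisson variable is nonzero, and the divergence of the Poisson law of mean $\rho(1-u)$ from that of mean $\rho$ is at most $\rho u^2$. So \eqref{eq:pert} gives $n\KL(P'\|P)\le z$. By the Bretagnolle--Huber inequality, the two error probabilities of any test between these laws add up to at least $e^{-z}/2$. Hence any estimator errs by at least $\Delta/2$ with probability at least $e^{-z}/4$ under one of them.

\emph{(ii)} Choose $K$ for $s=n/v$ and take $a=\sqrt{1-p}/2$. For $\sigma\in\{\pm1\}^v$, keep $(\theta_k)$ and let a nonzero entry $\xi_{i,k}$ equal $\pm j$ with probability $(1\pm\sigma_ju_k)/(2v)$. The law of $\tau$ does not depend on $\sigma$, and $\mu_\sigma(\text{cause}=j)=(p+\sigma_ja\,b(K))/(2v)$. Thus, with $d_H$ the Hamming distance,
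\[
\|\mu_\sigma-\mu_{\sigma'}\|_\A\ge\frac{a\,b(K)}{2v}\,d_H(\sigma,\sigma').
\]
When $d_H(\sigma,\sigma')=1$, the divergence between the two laws of the sample is at most
\[
\frac nv\sum_k\frac{\theta_k}k\,u_k\log\frac{1+u_k}{1-u_k}\le\frac{4n}v\sum_k\frac{\theta_k}ku_k^2\le1 .
\]
By Assouad's lemma \citep[Theorem 2.12]{Tsybakov}, any estimator $\check\sigma$ has $\E\,d_H(\check\sigma,\sigma)\ge\frac v2(1-2^{-1/2})$ for some $\sigma$. Apply this to a minimizer $\check\sigma$ of $\|\check\mu-\mu_{\check\sigma}\|_\A$, which satisfies $\|\mu_{\check\sigma}-\mu_\sigma\|_\A\le2\|\check\mu-\mu_\sigma\|_\A$.

\subsection{Proof of Theorem \ref{th:clt}}

Lemma \ref{lem:king} and additivity show that $(\psi_{A^{\le M}})_M$ is a Cauchy sequence and give the bound on its limit. Write $\mathbb G_n=\sqrt n(\hm_n-\mu)$. The stopping time equal to $\tau$ on $\{\tau>M\}$ and to $\infty$ elsewhere is a mechanism whose set of absorbed words is $W^{>M}$. For this mechanism, Theorem \ref{th:vc}(ii) and \eqref{eq:eps} give
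\begin{equation}\label{eq:tail}
\sup_n\,\E\sup_{A\in\A}|\mathbb G_n(A^{>M})|\le C\sqrt{v\Lambda(W^{>M})}\xrightarrow[M\to\infty]{}0 .
\end{equation}
For fixed $M$, $\hm_n(A^{\le M})$ is a $U$-statistic of order $M$ with a bounded kernel. Its projection is $\mu(A^{\le M})+n^{-1}\sum_i\psi_{A^{\le M}}(\xi_i)$, and the remainder is $O(1/n)$ in $L^2$ \citep{H48}. Together with \eqref{eq:tail} for the class $\{A\}$, this proves \eqref{eq:lin}.

\emph{(i)} Finite-dimensional convergence follows from \eqref{eq:lin}. The class $\A$ is totally bounded for the distance $\mu(A\triangle B)$, so it remains to prove that
\begin{equation}\label{eq:equi}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\E\sup_{\mu(A\triangle B)<\delta}|\mathbb G_n(A)-\mathbb G_n(B)|=0 .
\end{equation}
By \eqref{eq:tail}, we may replace $\mathbb G_n(A)-\mathbb G_n(B)$ by $\mathbb G_n(A^{\le M})-\mathbb G_n(B^{\le M})$ with $M$ fixed. By \eqref{eq:block} and Jensen's inequality, the expectation is then at most $\sqrt{2M}$ times the same expectation for the ordinary empirical process of the $\lfloor n/M\rfloor$ variables $U_i$. A countable VC class of sets is Donsker, so this process is asymptotically equicontinuous in mean \citep[Lemma 2.3.11]{VW}.

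\emph{(ii)} Let $I$ and $I'$ be two independent subsets. Since $\hm_I$ has the law of $\hm_{\lfloor n/2\rfloor}$, the process $\sqrt n(\hm_I-\hm_n)$ satisfies \eqref{eq:equi}. By \eqref{eq:lin},
\[
\sqrt n(\hm_I-\hm_n)(A)=n^{-1/2}\sum_i\omega_i\psi_A(\xi_i)+o_\prob(1),\qquad\omega_i=\frac n{|I|}\one_{\{i\in I\}}-1 .
\]
The weights are bounded, $n^{-1}\sum\omega_i^2\to1$, and $n^{-1}\sum\omega_i\omega_i'\to0$ in probability. By the Lindeberg theorem, the two processes built from $I$ and $I'$ converge jointly to independent copies of $\mathbb G$. Let $\phi$ be bounded and continuous. It follows that the conditional expectation of $\phi(\sqrt n\|\hm_I-\hm_n\|_\A)$ given the data has mean tending to $\E\phi(\|\mathbb G\|_\A)$ and variance tending to zero.

\emph{(iii)} For fixed $M$, the signed measure $\sqrt n(P_n^{\otimes M}-P^{\otimes M})$ converges in total variation to the measure with density $\sum_{i\le M}h(e_i)$ with respect to $P^{\otimes M}$. This gives the claim uniformly for the sets $A^{\le M}$. For $A^{>M}$, fix $\eta>0$ and put $K=\eta\sqrt n$. Use Lemma \ref{lem:hell} on the words of length at most $K$, and Markov's inequality on the others:
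\[
\sqrt n\,|(\mu_{P_n}-\mu_P)(A^{>M})|\le\frac{\Lambda_P(W^{>M})+\Lambda_{P_n}(W^{>M})}\eta+10\eta\,nH^2(P,P_n).
\]
The sequence $nH^2(P,P_n)$ is bounded, and $|\int\psi_{A^{>M}}h\,dP|\le\|h\|_2\sqrt{2\Lambda(W^{>M})}$. Let $n\to\infty$, then $M\to\infty$, then $\eta\to0$.

\subsection{Proof of Theorem \ref{th:surv}}

If $p<1$, the conditional law has density at most $1/(1-p)$, and the bound follows from Theorem \ref{th:vc}(ii).

If $p=1$, then $\widehat p_n\le p$. By \eqref{eq:compl}, $\|\hm_n-\mu\|_\A$ is at most the larger of the one-sided suprema over $\A$ and over the complements. Apply Theorem \ref{th:vc}(iii) at level $h_n+z$ and use \eqref{eq:eps}. Each supremum exceeds $C(1+z)\e(n/(v+h_n))$ with conditional probability at most $e^{-z}$. Integrate over $z$.

Assume finally that $p<1$ and $L<\infty$. The bound on the density preserves \eqref{eq:lin}, \eqref{eq:equi} and the convergence in probability in Theorem \ref{th:clt}(ii). For $n\ge M$, the events $\{\tau>n\}$ and $\{\tau>M\}$ differ by probability at most $\mu(W^{>M})$. The sums $n^{-1/2}\sum_{M<i\le n}\psi_A(\xi_i)$ are independent of $\{\tau>M\}$. Letting $n\to\infty$ and then $M\to\infty$ shows that the finite-dimensional limits are unchanged.

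\section{The condition $L<\infty$ for growth-fragmentation: proof of Theorem \ref{th:gf}}\label{app:gf}

Here constants may depend on $(r,\lambda,G)$. For efficiency we use the paths $P_n$ with parameters $\lambda+a/\sqrt n$ and $(1+g/\sqrt n)G$, where $a$ is real and $g$ is bounded and centred. Their scores are $a(1/\lambda-s)+g(y)$. The map $\psi\mapsto\overline\psi$ is the orthogonal projection of the centred functions onto the closure of the set of these scores.

\medskip\noindent\emph{Tail of $\tau$ when $\gamma<0$.} Let $\Pi_k=\prod_{i\le k}Y_ie^{rS_i}$. On $\{\tau>k\}$ we have $1<Z_k\le x\Pi_k$. For small $s>0$, $\E\Pi_1^s<1$, and this moment stays bounded away from $1$ under $P_n$ for large $n$. So $\tau$ has a geometric tail, uniformly along the path. This gives $L<\infty$ and \eqref{eq:ui}.

\medskip\noindent\emph{Tail of $\tau$ when $\gamma>0$.} As in \citet[Proposition 3.1]{Henshaw}, iterating the recursion gives
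\[
\{\tau^x\le k\}=\{V_k\ge x-1\},\qquad V_k=\sum_{i\le k}(1-Y_i)/\Pi_i .
\]
The sequence $(e^{rS_1}V_k)_{k\ge1}$ is independent of $S_1$. Given this sequence, the event $\{V_k<x-1\le V_\infty\}$ confines $rS_1$ to an interval of length $\log(V_\infty/V_k)$. Hence
\[
\sup_{x>1}\prob(k<\tau^x<\infty)\le\E\min\Big(1,\frac\lambda r\log\frac{V_\infty}{V_k}\Big).
\]
Let $D_k$ be the event that $\log\Pi_i<\gamma i/2$ for some $i>k$. Outside $D_k$, $V_\infty-V_k\le Ce^{-\gamma k/2}$. Choose $y_0<1$ with $G((0,y_0])>0$, and let $\rho$ be the first index with $Y_\rho\le y_0$. On $\{\rho\le k\}$ we have $V_k\ge(1-y_0)e^{-rT_\rho}$. As $\rho$ is geometric and $T_\rho$ is exponential, $\prob(V_k<e^{-\gamma k/4})\le Ce^{-ck}$. Therefore
\begin{equation}\label{eq:gftail}
\sup_{x>1}\prob(k<\tau^x<\infty)\le\prob(D_k)+Ce^{-ck}.
\end{equation}
The right side is summable by \eqref{eq:BK}, so $L$ is bounded uniformly in $x>1$.

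Under $P_n$ with $n$ large, $c$ and $C$ may be taken independent of $n$. Moreover, the increments of $\log\Pi_k$ stochastically dominate $rS'+\log Y'$, where $S'$ is exponential with rate $\lambda+\delta$ and $Y'$ is independent of it with distribution function $\min(1,(1+\delta)G((0,y]))$. For small fixed $\delta>0$, this variable has finite variance and mean greater than $\gamma/2$. By \eqref{eq:BK}, the right side of \eqref{eq:gftail} is bounded along the path by a single nonincreasing summable sequence. This implies \eqref{eq:ui}.

\medskip\noindent\emph{Limit and efficiency.} Let $\mathcal G_n=\sigma(T_n,Y_1,\dots,Y_n)$. We claim that, for every centred $\psi\in L^2(P)$,
\begin{equation}\label{eq:proj}
n^{-1/2}\sum_{i\le n}\big(\E[\psi(\xi_i)\mid\mathcal G_n]-\overline\psi(\xi_i)\big)\longrightarrow0\quad\text{in probability}.
\end{equation}
The left side is linear in $\psi$ and has $L^2$ norm at most $2\|\psi\|_2$. So it suffices to consider the centred versions of the functions $s^j\phi(y)$, with $j\ge0$ and $\phi$ bounded, which span a dense subspace. Since $S_i/T_n$ has the Beta$(1,n-1)$ law and is independent of $\mathcal G_n$,
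\[
\frac1n\sum_i\E[S_i^j\phi(Y_i)\mid\mathcal G_n]=\frac{j!\,T_n^j}{n(n+1)\cdots(n+j-1)}\cdot\frac1n\sum_i\phi(Y_i).
\]
By the delta method, this statistic is asymptotically linear with influence function
\[
j!\,\lambda^{-j}\big(\phi(y)-G\phi\big)+j\cdot j!\,\lambda^{1-j}\,(G\phi)\,(s-1/\lambda).
\]
This is $\overline\psi$, because $\lambda^2\mathrm{Cov}(S_1^j,S_1)=j\cdot j!\,\lambda^{1-j}$. Thus \eqref{eq:proj} holds.

Taking conditional expectations in \eqref{eq:lin} and using \eqref{eq:proj}, we find that $\widetilde\mu_n(A)$ is asymptotically linear with influence function $\overline\psi_A$. Jensen's inequality transfers \eqref{eq:equi} to $\widetilde\mu_n$, which proves weak convergence. By Theorem \ref{th:clt}(iii), $\overline\psi_A$ is the efficient influence function in the semi-parametric model. So $\widetilde\mu_n$ is efficient.

\medskip\noindent\emph{Uniformity in $x$.} Fix an integer $m\le K$, and consider the mechanisms equal to $\tau^x$ on $\{\tau^x\le m\}$ and to $\infty$ elsewhere. The events $\{V_m\ge x-1\}$ are nested and left-continuous in $x$. We may therefore restrict to rational $x$ and take $v=1$. Apply Proposition \ref{prop:fam} with $z=2\log n$, and take a union bound over $m\le K$. With probability at least $1-1/n$, the error is at most $C(K\log n/n+1/K)$, since $L$ is bounded in $x$. For $m>K$, the additional bias is at most $\prob(K<\tau^x<\infty)\le C/K$. The choice $K=\sqrt{n/\log n}$ completes the proof.

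\end{document}
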